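\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{\sigma_{\min}}

\title[The Moore--Penrose inverse of the ADRT]{Faster Moore--Penrose inversion of the approximate discrete Radon transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The approximate discrete Radon transform (ADRT) of an $N\times N$ image has
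explicit oblique left inverses, due to Rim. Its Moore--Penrose inverse has
appeared more expensive: the normal equations cost $\cO(N^3\log N/\smin)$,
where $\smin$ is the smallest singular value. We approximate the
Moore--Penrose inverse by an explicit linear map whose operation count is
within a factor $\cO(\log^{3/2}N)$ of that of Rim's polynomial-filter
inverse, when both use the same valid spectral bounds. A second, sampled
construction costs $N^{21/8}/\smin$ up to logarithmic factors, with no
hypothesis on the spectrum. At a further factor $\cO(\log^2N)$, both become
exact left inverses whose noise amplification is at most $1+\eps$ times the
optimal one. We also show that the spectral bound behind the estimate
$\cO(N^{5/2}\log^{3/2}N/\smin)$ for the oblique inverses fails for large $N$.
Costs count exact arithmetic operations after a data-independent setup, which
includes a constant-factor estimate of $\smin$.
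\end{abstract}
\maketitle

\section{Introduction}

The ADRT \cite{Gotz96,Brady98} sums an $N\times N$ image, $N=2^n$, along four
quadrants of digital lines in $\cO(N^2\log N)$ operations ($\log$ has base
two). We denote it by $R$ and its smallest singular value by $\smin$.
Measured data $b$ seldom lie in the range of $R$, which leads to the problem
\[
\min_{x\in\RR^{N\times N}}\|Rx-b\| .
\]
The solution is $R^\dagger b$, and $\Pi:=RR^\dagger$ is the orthogonal
projector onto the range. This paper concerns the cost of applying these two
operators.

\subsubsection*{Relation to earlier work.}
Data in the range are inverted quickly by the formulas of \cite{Rim20,LORR},
and the range of one quadrant is described in \cite{LRR}. For general data
the closest work is that of Rim \cite{Rim26}. He decomposes each quadrant
into $2N$ offset frequencies $\omega_k$, with Gram matrices $M_k$, and filters
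each by a polynomial whose degree is set by a bound
$\Lambda_k\ge\lambda_{\max}(M_k)$. Recombining the quadrants gives an oblique
left inverse \cite[Thms.~4.1, 5.2]{Rim26}, with the cost estimate
\begin{equation}\label{eq:rim}
\cO(N^{5/2}\log^{3/2}N/\smin).
\end{equation}
This estimate uses the choice
\begin{equation}\label{eq:profile}
\Lambda_k=\min\{N^2,\ CN/|\omega_k|\}
\end{equation}
with $C=2(1+\log N)$, whose validity is left open there, and a numerically
supported formula for the condition number of a frame operator. The constant
loss in noise amplification relative to $R^\dagger$ is also a numerical
finding. For $R^\dagger$ itself, the bound in \cite[Rem.~7.1]{Rim26} is
$\cO(N^3\log N/\smin)$, and we know of no better proved bound of this form.

We show that obliqueness saves at most logarithms. Call a linear map $L$ an
\emph{$\eps$-inverse} if $\|RL-\Pi\|\le\eps$. Our results are as follows, with
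a factor $\log(1/\eps)$ omitted from the costs.
\begin{enumerate}
\item[(i)] For all valid bounds $\Lambda_k\le N^2$ there is an explicit
$\eps$-inverse whose cost is at most $\cO(\log^{3/2}N)$ times the operation
count of the oblique inverse with the same bounds (Theorem~\ref{thm:nested},
Proposition~\ref{prop:compare}). If \eqref{eq:profile} is valid for some
$C$, the cost is $\cO(C^{1/2}N^{5/2}\log N/\smin)$. This is the expression
that gives \eqref{eq:rim}, with no extra factor.
\item[(ii)] With no hypothesis on the spectrum, there is an $\eps$-inverse
of cost $N^{21/8}(\log N)^{\cO(1)}/\smin$ (Theorem~\ref{thm:sampled}).
\item[(iii)] Replacing $\log(1/\eps)$ by $\log(1/\eps)+\log^2N$ makes both
maps exact left inverses. Their noise amplification is at most $1+\eps$ times
that of $R^\dagger$ (Section~\ref{sec:approx}).
\item[(iv)] The bounds \eqref{eq:profile} are valid only if
$C\ge N^{1/8}/6$ (Proposition~\ref{prop:res}). This answers the question of
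\cite[\S5.1]{Rim26} in the negative.
\end{enumerate}

\subsubsection*{Other multilevel solvers.}
The general tools are known. Section~\ref{sec:nested} uses the scaled Newton
step of Pan and Schreiber \cite{PS} in a recursion like that of Axelsson and
Vassilevski \cite{AV}. Evaluating the stiffer terms of a sum more often is
the idea of gradient sliding \cite{LO}. Chains of increasingly regularized
preconditioners, and the alternating reduction of rows and columns through
the Woodbury identity, appear in the work of Derezi\'nski and Sidford
\cite{DS}. Section~\ref{sec:sampled} also uses spectral sampling \cite{SS}
and Nystr\"om approximation \cite{FTU}. What has to be shown for the ADRT is
that the lower levels of such chains can be applied without forming an image.

\subsubsection*{Notes on terminology.}
Each inverse below is a fixed linear map. Its \emph{cost} is the number of
exact complex arithmetic operations per application, with coefficients
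prepared in advance. The first construction is \emph{explicit}: its
coefficients are given by formulas in the $\Lambda_k$, the accuracy, and a
lower bound $\sigma\le\smin$. The setup of the second also involves sampling
and eigendecompositions. The notation $\tO$ hides a fixed power of $\log N$.

\subsubsection*{Press's conjecture.}
Press \cite{Press06} conjectured an iterative inverse of cost
$\cO(N^2\log^qN)$ with $q\le3$. We do not reach this for least squares. The
factor $1/\smin$ remains, and the exponent $5/2$ in \eqref{eq:rim} is not
established unconditionally, either here or for the oblique inverses.

Section~\ref{sec:prelim} sets up notation, and Section~\ref{sec:fourier}
splits the normal operator by frequency. Sections~\ref{sec:nested}
and~\ref{sec:sampled} contain the two constructions.

\section{Notation and preliminaries}\label{sec:prelim}

We write $[m]=\{0,\dots,m-1\}$ and assume $n\ge1$ and $0<\eps\le\frac12$.
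The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and
$\preceq$ is the order of Hermitian matrices. Images carry the Euclidean norm
and are extended by zero outside $[N]^2$.

\subsection{Digital lines and the full ADRT}
Let $t_j$ be the binary digits of $t\in[N]$. By \cite[Lemma~2.1]{Rim26}, the
digital line of slope $s\in[N]$ has in column $t$ the height
\begin{equation}\label{eq:delta}
\delta_s(t)=\sum_{j\in[n]}t_jw_j(s),\qquad
w_j(s)=\Big\lfloor\frac{s}{2^{n-j-1}}\Big\rfloor-\Big\lfloor\frac{s}{2^{n-j}}\Big\rfloor
=\Big\lfloor\frac{2^js}{N}+\frac12\Big\rfloor .
\end{equation}
Hence $0\le w_j(s)\le2^j$, $0\le\delta_s(t)<N$ and
$|\delta_s(t)-st/N|\le n/2$. The single-quadrant transform is
\[
R^n_n[x](h,s)=\sum_{t\in[N]}x(h+\delta_s(t),t),\qquad |h|<N,\quad s\in[N].
\]
The full transform $R$ applies $R^n_n$ to the four images with $(i,j)$
entries
\begin{equation}\label{eq:quad}
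x(i,j),\quad x(N-1-i,j),\quad x(j,N-1-i),\quad x(N-1-j,N-1-i).
\end{equation}
It is injective \cite{Rim20}. Put $G:=R^\top R$. Each row of $R$ contains at
most $N$ ones and each column $4N$, so $\|R\|\le2N$ and $\smin^2\le4N$.

\subsection{Approximate and exact inverses}\label{sec:approx}
Every $L$ satisfies $L-R^\dagger=R^\dagger(RL-\Pi)$. For an $\eps$-inverse,
therefore,
\[
\|L-R^\dagger\|\le\eps\|R^\dagger\|,\qquad
\|L-R^\dagger\|_F\le\eps\|R^\dagger\|_F .
\]
Thus $L$ amplifies both worst-case noise and white noise by at most $1+\eps$
times as much as $R^\dagger$.

\begin{lemma}[Chebyshev refinement]\label{lem:cheb}
Let $H\succ0$ and $aH^{-1}\preceq B\preceq\kappa aH^{-1}$ with $a>0$. There
is a Hermitian $B'$ with $(1-\eps)H^{-1}\preceq B'\preceq(1+\eps)H^{-1}$
that is applied by $\cO(\sqrt\kappa\log(1/\eps))$ products with $B$ and $H$
and vector operations. If $H=G$, then $B'R^\top$ is an $\eps$-inverse.
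\end{lemma}
\begin{proof}
The Chebyshev semi-iteration with $D$ steps \cite[\S12.3]{Saad} applies
$B'=c_D(BH)B$, where the polynomial $c_D$ satisfies
$|1-\lambda c_D(\lambda)|\le2e^{-2D/\sqrt\kappa}$ on $[a,\kappa a]$. This
interval contains the spectrum of $X=H^{1/2}BH^{1/2}$, and
$H^{1/2}B'H^{1/2}=Xc_D(X)$. Take
$D=\lceil\frac12\sqrt\kappa\ln(2/\eps)\rceil$. If $H=G$, the matrix
$RB'R^\top-\Pi=R(B'-G^{-1})R^\top$ lies between $-\eps\Pi$ and $\eps\Pi$.
\end{proof}
If $B'$ is complex, its real part serves equally well, since $G$ is real.

\begin{lemma}[Exactness]\label{lem:exact}
If $L$ is an $\eps(4N)^{-n-1}$-inverse, there is an $\eps$-inverse
$\widehat L$ with $\widehat LR=\Id$. It costs one application of $L$ and
$\cO(N^2\log N)$ further operations.
\end{lemma}
\begin{proof}
We use the exact inverse of \cite{Rim20}. Each of the $n$ levels of $R^n_n$
maps disjoint pairs of sequences $(f_0,f_1)$ to
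\[
g_0(h)=f_0(h)+f_1(h+s),\qquad g_1(h)=f_0(h)+f_1(h+s+1),
\]
and all these sequences are supported in $|h|<N$. With
$v(h)=\sum_{h'<h}(g_1(h')-g_0(h'))$ one recovers $f_1(h)=v(h-s)$ and
$f_0=g_0-v$. This takes $\cO(N)$ operations, and its matrix has order less
than $4N$ and entries in $\{0,\pm1\}$. Composing the levels of one quadrant
gives $L_0$ with $L_0R=\Id$, $\|L_0\|\le(4N)^n$ and cost $\cO(N^2\log N)$.

Put $\widehat L=L_0+L(\Id-RL_0)$. Then $\widehat LR=\Id$ and
$R\widehat L-\Pi=(RL-\Pi)(\Id-RL_0)$. The last factor has norm at most
$(4N)^{n+1}$.
\end{proof}

\section{The normal operator in the offset-Fourier domain}\label{sec:fourier}

\subsection{Splitting by frequency}
Let $\omega_k=\pi k/N$ for $-N<k\le N$, with indices read modulo $2N$. Define
the $N\times N$ matrices
\[
A_\omega(s,t)=e^{\ii\omega\delta_s(t)},\qquad M_\omega=A_\omega^*A_\omega,
\]
and write $A_k,M_k$ when $\omega=\omega_k$. The butterfly factorization
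\cite[Lemma~3.1]{Rim26} applies $M_k$ in $\cO(N\log N)$ operations. The
diagonal entries of $M_k$ equal $N$, all entries have modulus at most $N$,
and $M_{-k}=\overline{M_k}$.

Let $u_k=(2N)^{-1/2}(e^{\ii\omega_kh})_{h\in[N]}$, and let $P$ reverse the
coordinates of $\CC^N$. Each frequency has a vertical and a horizontal
\emph{block}, $\beta=(k,\mathrm v)$ and $\beta=(k,\mathrm h)$, with
\begin{align*}
\cF_{k,\mathrm v}x&=x^\top\bar u_k,& \cF_{k,\mathrm v}^*y&=u_ky^\top,&
K_{k,\mathrm v}&=M_k+M_{-k},\\
\cF_{k,\mathrm h}x&=x\bar u_k,& \cF_{k,\mathrm h}^*y&=yu_k^\top,&
K_{k,\mathrm h}&=M_{-k}+PM_{-k}P .
\end{align*}
For a set $S$ of frequencies, let $\cF_S$ stack the maps $\cF_\beta$ of its
$2|S|$ blocks. Let $K_S$ be the corresponding block diagonal matrix, and put
$G_S=\cF_S^*K_S\cF_S$.

\begin{lemma}[Frequency splitting]\label{lem:split}
\mbox{}
\begin{enumerate}
\item[(i)] $G=\sum_\beta\cF_\beta^*K_\beta\cF_\beta$ and
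$\sum_\beta\cF_\beta^*\cF_\beta=2\Id$.
\item[(ii)] The matrix $\Gamma_S:=\cF_S\cF_S^*$ is applied in
$\cO(|S|N\log^2N)$ operations. If $S$ is an interval, $\cO(|S|N\log N)$
operations suffice.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $\xi_k=\cF_{k,\mathrm v}x$ and $\zeta_k=\cF_{k,\mathrm h}x$.
Parseval's identity on $\ZZ_{2N}$ gives
$\|R^n_n[x]\|^2=\sum_k\|A_k\xi_k\|^2$. For the other three images in
\eqref{eq:quad}, the vector $\xi_k$ is replaced, up to a unimodular factor,
by $\xi_{-k}$, $\zeta_{-k}$ and $P\zeta_{-k}$. Adding the four sums gives the
first identity. The second follows from $\sum_ku_ku_k^*=\Id$.

(ii) Let $U$ have the columns $u_k$, $k\in S$, and let $\Theta=U^\top\bar U$.
For $y,y'\in\CC^{N\times|S|}$,
\[
\Gamma_S(y,y')=\big(y\Theta+U(y'^\top\bar U),\ \ y'\Theta+U(y^\top\bar U)\big).
\]
Each term containing $U$ takes $2|S|$ FFTs of length $2N$. It remains to
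multiply $2N$ vectors by $\Theta$. If $S$ is an interval, $\Theta$ is Toeplitz
and each product costs $\cO(|S|\log N)$. In general $\Theta_{kk}=\frac12$, the
other entries with $k-l$ even vanish, and
\[
\Theta_{kl}=\frac{z_l}{N(z_l-z_k)}\qquad(k-l\text{ odd},\ z_k=e^{\ii\omega_k}).
\]
These entries form two scaled Cauchy matrices. A Cauchy matrix on $m$
distinct nodes is applied in $\cO(m\log^2m)$ operations \cite{Ger}.
\end{proof}

\subsection{The size of the Gram matrices}
The Gram matrices are controlled in mean square over the frequencies.

\begin{lemma}[Second moment]\label{lem:moment}
For every $t\in[N]$, with $e_t$ the coordinate vector,
\[
\sum_k\|M_ke_t\|^2\le22n^2N^3,\qquad\sum_\beta\|K_\beta e_t\|^2\le176n^2N^3 .
\]
\end{lemma}
\begin{proof}
Fix $t'$, and put $d=t'-t$ and $y_s=\delta_s(t')-\delta_s(t)$. Then
$M_k(t,t')=\sum_se^{\ii\omega_ky_s}$ and $|y_s|<N$, so
\[
\sum_k|M_k(t,t')|^2=2N\,\#\{(s,s'):y_s=y_{s'}\}.
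\]
Since $|y_s-sd/N|\le n$, equality forces $|s-s'||d|\le2nN$. For $d\ne0$ there
are thus at most $N(1+4nN/|d|)\le5nN^2/|d|$ pairs, and for $d=0$ there are
$N^2$. Sum over $t'$, using $\sum_{0<d<N}1/d\le n$. The second bound follows
from $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$.
\end{proof}

The individual Frobenius norms can be computed exactly. The coefficient of
$s_it_j$ in \eqref{eq:delta} depends only on $i+j$, so
$\delta_s(t)=\sum_is_iw_i(t)$. Summing over the digits of $s$ gives the
formula of \cite[Lemma~5.3]{Rim26},
\[
M_\omega(t,t')=\prod_{i\in[n]}\big(1+z^{\alpha_{i+1}-\alpha_i}\big),\qquad
z=e^{\ii\omega},\quad
\alpha_i=\lfloor t'/2^{n-i}\rfloor-\lfloor t/2^{n-i}\rfloor .
\]
Here $\alpha_0=0$ and $\alpha_{i+1}=2\alpha_i+t'_{n-1-i}-t_{n-1-i}$. Hence
$\|M_\omega\|_F^2=\phi_n(0)$, where
\begin{equation}\label{eq:phi}
\phi_0\equiv1,\qquad
\phi_{m+1}(\alpha)=\sum_{b,b'\in\{0,1\}}|1+z^{\alpha+b'-b}|^2\,\phi_m(2\alpha+b'-b).
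\end{equation}
Only the values with $|\alpha|<2^{n-m}$ of $\phi_m$ are needed, so all the
norms $\|M_k\|_F$ together cost $\cO(N^2)$. The same recursion exhibits a
resonance.

\begin{proposition}[Resonance at $2\pi/3$]\label{prop:res}
If $k$ is the integer nearest to $2N/3$, then
$\lambda_{\max}(M_k)\ge N^{9/8}/9$. Consequently \eqref{eq:profile} bounds
all the $\lambda_{\max}(M_k)$ only if $C\ge N^{1/8}/6$.
\end{proposition}
\begin{proof}
For $\omega=2\pi/3$ the function $\phi_m$ is even and has period three, and
\eqref{eq:phi} becomes
\[
\begin{pmatrix}\phi_{m+1}(0)\\ \phi_{m+1}(1)\end{pmatrix}
=\begin{pmatrix}8&2\\1&6\end{pmatrix}
\begin{pmatrix}\phi_m(0)\\ \phi_m(1)\end{pmatrix}.
\]
The initial vector $(1,1)$ dominates the eigenvector $(1,(\sqrt3-1)/2)$,
whose eigenvalue is $7+\sqrt3$. Therefore
\[
\lambda_{\max}(M_\omega)\ge\frac{\operatorname{tr}M_\omega^2}{\operatorname{tr}M_\omega}
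\ge\Big(\frac{7+\sqrt3}4\Big)^n\ge N^{9/8}.
\]
To pass to the grid, let $\eta=\omega-\omega_k$, so that $|\eta|=\pi/(3N)$.
Then
\[
A_\omega(s,t)=A_k(s,t)\prod_{j\in[n]}\big(1+(e^{\ii\eta w_j(s)}-1)t_j\big).
\]
The $j$th factor maps a matrix $X$ to $X+DXD'$, with diagonal matrices
satisfying $\|D\|\le2^j|\eta|$ and $\|D'\|\le1$. Thus
$\|A_\omega\|\le e^{N|\eta|}\|A_k\|\le3\|A_k\|$. The bound on $C$ follows
from $\omega_k\ge\pi/2$.
\end{proof}

\section{Nested inverses and their cost}\label{sec:nested}

\subsection{The construction}
Call the numbers $\Lambda_k$ \emph{valid} if
$\lambda_{\max}(M_k)\le\Lambda_k\le N^2$ for all $k$. Fix valid bounds, a
number $\tau>0$, and $\gamma\in\{3,4\}$. Let $S_0$ contain all frequencies,
and set
\[
\tau_j=\gamma^j\tau,\qquad S_j=\{k:\Lambda_k>\tau_j/6\}\quad(j\ge1),\qquad
H_j=\tau_j\Id+G_{S_j}.
\]
Let $J$ be the first index with $S_J=\emptyset$. The chain runs from
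$H_0=G+\tau\Id$ to $H_J=\tau_J\Id$, and we take one scaled Newton step along
each link.

\begin{definition}[Nested preconditioner]\label{def:nested}
Let $B_J=\tau_J^{-1}\Id$ and $\kappa_J=1$. For $j=J,\dots,1$ put
\[
a_j=\frac1{\gamma\kappa_j},\qquad
\kappa_{j-1}=\frac{(1+a_j)^2}{4a_j},\qquad
B_{j-1}=\frac4{(1+a_j)^2}\,B_j\big((1+a_j)\Id-H_{j-1}B_j\big).
\]
\end{definition}

\begin{lemma}[Conditioning]\label{lem:cond}
We have $\kappa_j^{-1}H_j^{-1}\preceq B_j\preceq H_j^{-1}$ for all $j$.
Moreover $\kappa_0\le4$ if $\gamma=3$, and $\kappa_0\le J+1$ if $\gamma=4$.
\end{lemma}
\begin{proof}
A block whose frequency lies outside $S_j$ has $\|K_\beta\|\le\tau_j/3$. By
Lemma~\ref{lem:split}(i),
$G_{S_{j-1}\setminus S_j}\preceq\frac23\tau_j\Id\preceq(\tau_j-\tau_{j-1})\Id$.
Hence
\[
H_{j-1}\preceq H_j\preceq\gamma H_{j-1}.
\]
Assume the claim for $j$. Then $X=H_{j-1}^{1/2}B_jH_{j-1}^{1/2}$ has its
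spectrum in $[a_j,1]$, and
\[
H_{j-1}^{1/2}B_{j-1}H_{j-1}^{1/2}=\frac{4X\big((1+a_j)\Id-X\big)}{(1+a_j)^2}.
\]
This quadratic maps $[a_j,1]$ onto $[1/\kappa_{j-1},1]$, which proves the
claim for $j-1$. Finally $\kappa_{j-1}\le\frac\gamma4\kappa_j+1$, so
$\kappa_0\le\sum_{j=0}^J(\gamma/4)^j$.
\end{proof}

Evaluated literally, $B_0$ would require about $2^J$ operations on whole
images. The next lemma confines level $j$ to its own frequencies.

\begin{lemma}[Cost]\label{lem:cost}
$B_0$ is applied in $\cO\big(N\sum_{j<J}2^j|S_j|\ell_j\big)$ operations,
where $\ell_j=\log N$ if $S_j$ is an interval and $\ell_j=\log^2N$ otherwise.
\end{lemma}
\begin{proof}
Call $X$ a \emph{core} on $S$ of the operator $\mu\Id+\cF_S^*X\cF_S$. Such
operators multiply by the rule
\[
(\mu\Id+\cF_S^*X\cF_S)(\mu'\Id+\cF_S^*X'\cF_S)
=\mu\mu'\Id+\cF_S^*\big(\mu X'+X(\mu'\Id+\Gamma_SX')\big)\cF_S .
\]
Applying the core of the product takes one product each with $X'$,
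$\Gamma_S$ and $X$.

The operator $B_J$ has core zero. Suppose that $B_j$ has a core on $S_j$ of
cost $W_j$, and extend it by zero to $S_{j-1}$. On that set $H_{j-1}$ has the
core $K_{S_{j-1}}$. Using the rule twice in Definition~\ref{def:nested}, and
then Lemma~\ref{lem:split}(ii), we obtain a core of $B_{j-1}$ of cost
\[
W_{j-1}\le2W_j+\cO(|S_{j-1}|N\ell_{j-1}).
\]
The scalar parts are precomputed. The maps $\cF_{S_0}$ and $\cF_{S_0}^*$ are
applied once each, by FFTs, in $\cO(N^2\log N)$ operations.
\end{proof}

\begin{theorem}[Nested inverse]\label{thm:nested}
Let the $\Lambda_k$ be valid and let $0<\sigma\le\smin$. Chebyshev refinement
of $B_0$ gives an $\eps$-inverse of $R$. Its cost is $\sigma^{-1}\log(1/\eps)$
times
\begin{enumerate}
\item[(i)] $\cO\big(N\log^{5/2}N\sum_k\sqrt{\Lambda_k}\big)$, for $\tau=N$ and
$\gamma=4$;
\item[(ii)] $\cO(C^{1/2}N^{5/2}\log N)$, if the valid bounds have the form
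\eqref{eq:profile}, for $\tau=CN$ and $\gamma=3$;
\item[(iii)] $\cO(N^{11/4}\log^{7/4}N)$, with the always valid bounds
$\Lambda_k=\|M_k\|_F$, for $\tau=(N\log N)^{3/2}$ and $\gamma=3$.
\end{enumerate}
\end{theorem}
\begin{proof}
Valid bounds satisfy $\Lambda_k\ge N$, so $C\ge\pi$ in (ii). In all three
cases, then, $\tau\ge N\ge\sigma^2/4$, and
$G\preceq H_0\preceq(5\tau/\sigma^2)G$. By Lemmas~\ref{lem:cheb}
and~\ref{lem:cond}, it suffices to apply $B_0$ and $G$
\[
\cO\big(\sqrt{\kappa_0\tau}\,\sigma^{-1}\log(1/\eps)\big)
\]
times. We estimate the sum in Lemma~\ref{lem:cost} in each case.

(i) Here $\kappa_0\le J+1=\cO(\log N)$. For $j\ge1$, a frequency $k$ belongs
to $S_j$ only if $2^j<\sqrt{6\Lambda_k/N}$. Thus
$\sum_j2^j|S_j|=\cO(\sum_k\sqrt{\Lambda_k/N})$.

(ii) For $1\le j<J$ we have $3^j<2N$, and $S_j$ is the interval
$\{k:|\omega_k|<6\cdot3^{-j}\}$. Hence $|S_j|=\cO(3^{-j}N)$, and $B_0$ costs
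$\cO(N^2\log N)$.

(iii) Lemma~\ref{lem:moment} gives $\sum_k\Lambda_k^2\le22n^2N^4$. For $j\ge1$
it follows that $|S_j|\le36\tau_j^{-2}\sum_k\Lambda_k^2=\cO(9^{-j}N/n)$. Again
$B_0$ costs $\cO(N^2\log N)$.
\end{proof}

\subsection{Comparison with the oblique inverse}
The inverse of \cite[Thm.~5.2]{Rim26} uses a parameter $\tau>0$ and filters
$p_k$ satisfying $|1-(\lambda+\tau)p_k(\lambda)|\le\eps_{\rm in}$ on
$[0,\Lambda_k]$. The filter $p_k$ takes
$d_k\ge\frac12\sqrt{1+\Lambda_k/\tau}\,\ln(2/\eps_{\rm in})$ Chebyshev steps.
The frame operator $F$, written $E^\top F_pE$ there, arises from $G$ by
replacing each $M_k$ in Lemma~\ref{lem:split}(i) with $M_kp_k(M_k)$. With
$\kappa(F)$ its condition number, the operation count is of order
\begin{equation}\label{eq:count}
N\log N\cdot\Big(\sum_kd_k\Big)\sqrt{\kappa(F)}\,\log(1/\eps).
\end{equation}

\begin{proposition}\label{prop:compare}
For all valid $\Lambda_k$, all $\tau>0$ and all $\eps_{\rm in}\le\frac12$,
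\[
\Big(\sum_kd_k\Big)\sqrt{\kappa(F)}\ \ge\ \frac1{\sqrt6\,\smin}\sum_k\sqrt{\Lambda_k}.
\]
Hence, if $\sigma$ is within a constant factor of $\smin$, the cost in
Theorem~\ref{thm:nested}(i) is $\cO(\log^{3/2}N)$ times \eqref{eq:count}.
\end{proposition}
\begin{proof}
On $[0,\Lambda_k]$ we have $\frac1{2(N^2+\tau)}\le p_k\le\frac3{2\tau}$, so
$\frac1{2(N^2+\tau)}G\preceq F\preceq\frac3{2\tau}G$. Each of the $4N$
projections of the all-ones image distributes the mass $N^2$ over fewer than
$2N$ offsets. By the Cauchy--Schwarz inequality, $\lambda_{\max}(G)\ge2N^2$.
Therefore
\[
d_k^2\,\kappa(F)\ge\frac{\tau+\Lambda_k}{4\tau}\cdot
\frac{2N^2\tau}{3(N^2+\tau)\smin^2}\ge\frac{\Lambda_k}{6\smin^2},
\]
where the last step uses $\Lambda_k\le N^2$.
\end{proof}

\section{A sampled inverse}\label{sec:sampled}

The nested inverse keeps a whole frequency as long as one of its eigenvalues
may be large. Lemma~\ref{lem:moment} says more: an average block has only
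$\tO(\sqrt N)$ eigenvalues above
\[
\tau:=N^{5/4}.
\]
We fix this $\tau$ for the section. A dense matrix of order $\sqrt N$ is no
more expensive than a butterfly, which suggests treating these eigenvalues
separately. The difficulty is that the blocks interact, through the transposed
quadrants and through the boundary of the square.

\begin{theorem}[Sampled inverse]\label{thm:sampled}
For every $N=2^n$ there is a Hermitian $B$ of cost $\tO(N^2)$ with
\[
\tfrac12(G+\tau\Id)^{-1}\preceq B\preceq8(G+\tau\Id)^{-1}.
\]
Consequently, for every $0<\sigma\le\smin$ there is an $\eps$-inverse of $R$
of cost
\[
\tO\big(N^{21/8}\sigma^{-1}\log(1/\eps)\big),
\]
and it can be chosen to be an exact left inverse.
\end{theorem}

The proof replaces $G$ by a matrix $VV^*$ with small diagonal. It then
expresses $V$ in windowed Fourier coordinates, where rows meet few blocks on
average, and repeatedly samples columns and rows.

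\subsection{Sampling and transposition}
We begin with two standard tools, in the forms that we need.

\begin{lemma}[Sampling]\label{lem:sample}
Let $v_1,\dots,v_m\in\CC^d$, $\mu>0$ and $H=\mu\Id+\sum_iv_iv_i^*$. Given
numbers $c_i,c_i'\ge0$, there are weights $\theta_i\ge0$ such that
\begin{gather*}
\tfrac12H\preceq\mu\Id+\sum_i\theta_iv_iv_i^*\preceq2H,\\
\sum_{\theta_i>0}c_i\le\frac{32\ln(8d)}\mu\sum_ic_i\|v_i\|^2,\qquad
\sum_i\theta_ic_i'\le4\sum_ic_i' .
\end{gather*}
\end{lemma}
\begin{proof}
Let $\ell=8\ln(8d)$ and $p_i=\min\{1,\ell\|v_i\|^2/\mu\}$. Independently, take
$\theta_i=1/p_i$ with probability $p_i$, and $\theta_i=0$ otherwise.
Conjugate the weighted sum by $H^{-1/2}$. It then has mean $\Id$, and its
terms with $p_i<1$ have norm at most $1/\ell$. The other terms are
deterministic and can be split into positive semidefinite pieces obeying the
same bound.

The matrix Chernoff inequality \cite[Thm.~1.1]{Tropp} applies to independent
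positive semidefinite summands of norm at most $1/\ell$ with total mean $\Id$.
It bounds the probability of an eigenvalue outside $[\frac12,2]$ by
$d(2/e)^{\ell/2}+d(e/4)^\ell\le\frac14$. By Markov's inequality, each of the
other two assertions fails with probability at most $\frac14$.
\end{proof}

A \emph{solver} for $H\succ0$ is a Hermitian $B$ with
$\frac12H^{-1}\preceq B\preceq\frac32H^{-1}$. Two matrices $H,H'$ are
\emph{$\kappa$-equivalent} if $aH\preceq H'\preceq\kappa aH$ for some $a>0$.

\begin{lemma}[Transposition]\label{lem:wood}
Let $\mu>0$, and let $B$ be a solver for a matrix that is $\kappa$-equivalent
to $\mu\Id+X^*X$. Then $\mu\Id+XX^*$ has a solver that uses
$\cO(\sqrt\kappa\log(2+\|X\|^2/\mu))$ products with $B$, $X$, $X^*$ and vector
operations.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cheb} to $H=\mu\Id+X^*X$, with accuracy
$\eps'=\frac12\mu/(\mu+\|X\|^2)$, to obtain $B'$. The Woodbury identity gives
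$(\mu\Id+XX^*)^{-1}=\mu^{-1}(\Id-XH^{-1}X^*)$. Since $\|XH^{-1}X^*\|\le1$,
replacing $H^{-1}$ by $B'$ changes this matrix by at most $\eps'/\mu$ in norm.
That is half of its smallest eigenvalue.
\end{proof}

\subsection{Removing the small eigenvalues}
Put $\nu_\beta=\|K_\beta\|_F/N^{3/2}$. The diagonal entries of $K_\beta$ equal
$2N$, so $\nu_\beta\ge2$. By Lemma~\ref{lem:moment},
\begin{equation}\label{eq:nu}
\sum_\beta\nu_\beta\le\sum_\beta\nu_\beta^2=\tO(N).
\end{equation}

\begin{lemma}[Block factors]\label{lem:factor}
For each block there is a matrix $Z_\beta$, with $N$ rows and
$\cO(\nu_\beta N)$ columns, such that
\[
Z_\beta Z_\beta^*\preceq K_\beta\preceq3Z_\beta Z_\beta^*+2\tau\Id,\qquad
Z_\beta Z_\beta^*\preceq9K_\beta^2/\tau .
\]
Both $Z_\beta$ and $Z_\beta^*$ cost $\tO(\nu_\beta N)$.
\end{lemma}
\begin{proof}
Drop the index $\beta$ and put $\tau'=\nu\tau$. Apply Lemma~\ref{lem:sample}
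to the columns $Ke_t$, with $\mu=\tau'^2$ and $c_t=1$. Since
$\|K\|_F^2/\tau'^2=\sqrt N$, it retains $\cO(\sqrt N\log N)$ columns. Write
them as $K\Omega$, with $\Omega$ a selection matrix, and let $Q$ be the
orthogonal projector onto their span. If $Qv=0$, the lower bound in
Lemma~\ref{lem:sample} gives $\|Kv\|\le\tau'\|v\|$. Hence
$\|K(\Id-Q)K\|\le\tau'^2$, and $\widehat K:=(KQK)^{1/2}$ satisfies
\[
\widehat K^2\preceq K^2\preceq\widehat K^2+\tau'^2\Id\preceq(\widehat K+\tau'\Id)^2 .
\]
The square root is operator monotone, so $\Delta:=K-\widehat K$ satisfies
$0\preceq\Delta\preceq\tau'\Id$. Also $\|\widehat Kv\|\le\|Kv\|$ for all $v$,
whence $\Delta^2\preceq4K^2$.

Let $Z'$ have the columns $\sqrt\lambda\,v$, for the orthonormal eigenpairs of
$\widehat K$ with $\lambda>\tau$. Then
\[
Z'Z'^*\preceq\widehat K\preceq Z'Z'^*+\tau\Id,\qquad
Z'Z'^*\preceq\widehat K^2/\tau\preceq K^2/\tau .
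\]
The range of $\widehat K$ is that of $K^2\Omega$. Therefore $Z'=K^2\Omega X$
and $\widehat K=K^2\Omega X'\Omega^*K^2$, where $X$ and $X'$ have
$\cO(\sqrt N\log N)$ rows and columns. It follows that $Z'$, $Z'^*$ and
$\Delta$ cost $\tO(N)$.

Next let $m=\lceil\nu\rceil$, and form $Z''$ by placing the matrices
$\tau'^{-1/2}\Delta(\Id-\Delta/\tau')^i$, $i\in[m]$, side by side. Horner's
rule applies $Z''$ with $\cO(m)$ products by $\Delta$, and its adjoint has the
same cost. We have $Z''Z''^*=g(\Delta)$, where
\[
g(\lambda)=\frac{\lambda^2}{\tau'}\sum_{i\in[m]}\Big(1-\frac\lambda{\tau'}\Big)^{2i}
=\lambda\,\frac{1-(1-\lambda/\tau')^{2m}}{2-\lambda/\tau'} .
\]
On $[0,\tau']$ these expressions give
$0\le g(\lambda)\le\min\{2\lambda^2/\tau,\lambda\}$. On $[\tau,\tau']$ they
give $g(\lambda)\ge\frac12(1-e^{-2})\lambda\ge\lambda/3$. Thus
\[
Z''Z''^*\preceq\Delta\preceq3Z''Z''^*+\tau\Id,\qquad Z''Z''^*\preceq8K^2/\tau .
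\]
Take $Z=[Z'\ Z'']$.
\end{proof}

Form $V$ by placing the matrices $\cF_\beta^*Z_\beta$ side by side. By
\eqref{eq:nu} it has $\tO(N^2)$ columns, and $V$ and $V^*$ cost $\tO(N^2)$.
Lemma~\ref{lem:split}(i) gives $VV^*\preceq G\preceq3VV^*+4\tau\Id$, so
\begin{equation}\label{eq:V}
\tau\Id+VV^*\preceq G+\tau\Id\preceq5(\tau\Id+VV^*).
\end{equation}

\subsection{Windowed Fourier coordinates}
The vectors $u_k$ are orthonormal when continued to $\ZZ_{2N}$, but restriction
to $[N]$ couples distant frequencies. We replace this restriction by a few
windows, each with short Fourier support relative to its width.

\begin{lemma}[Windows]\label{lem:win}
There are functions $\chi_r$ on $\ZZ_{2N}$ and integers $m_r\ge1$, indexed by
a set $\cW$ of size $\cO(n^2)$, with the following properties.
\begin{enumerate}
\item[(i)] $|\chi_r|\le1$ everywhere, and $|\chi_r|\le1/N$ outside $[N]$.
\item[(ii)] For each $h\in[N]$, some $r$ has $|\chi_r(h)|\ge\frac12$.
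\item[(iii)] $\chi_r$ has at most $nm_r$ nonzero Fourier coefficients, and
$\|\chi_r\|^2\le2N/m_r$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $r\in[N]$ let $d(r)=\min\{r+1,N-r\}$, the cyclic distance from $r$ to the
complement of $[N]$. Let $\cW$ consist of the $r$ for which $d(r)=i2^a$ with
integers $1\le i\le16n$ and $a\ge0$. Put
\[
m_r=\lceil2N/d(r)\rceil,\qquad
D_r(u)=\frac1{m_r}\sum_{k\in[m_r]}e^{\ii\pi ku/N},\qquad
\chi_r(h)=D_r(h-r)^n .
\]
For $0<|u|\le N$ we have $|D_r(u)|\le N/(m_r|u|)\le d(r)/(2|u|)$. Together with
$|D_r|\le1$, this proves (i). The frequencies of $\chi_r$ lie between $0$ and
$n(m_r-1)$, and $\|\chi_r\|^2\le\|D_r\|^2=2N/m_r$. This proves (iii).

For (ii), take $r=h$ if $d(h)\le16n$. Otherwise choose $a$ with
$8n\le d(h)/2^a<16n$, and round $d(h)$ down to a multiple of $2^a$. This gives
$r\in\cW$, on the same side of $[N]$ as $h$, with $|h-r|\le d(r)/(8n)$. Since
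$|D_r(u)-1|\le\pi|u|/d(r)$, we obtain
$|\chi_r(h)|\ge(1-\frac\pi{8n})^n\ge\frac12$.
\end{proof}

Each column of $V$ is an image $u_kz^\top$ or $zu_k^\top$. Extend it to
$\ZZ_{2N}^2$ by continuing the exponential $u_k$ and padding $z$ with zeros.
Call the resulting matrix $\widetilde V$. The continued $u_k$ are orthonormal,
so $\|\widetilde V\|^2\le2\max_\beta\|K_\beta\|\le4N^2$. Their entries have
squared modulus $1/(2N)$. Lemmas~\ref{lem:factor} and~\ref{lem:moment}
therefore bound every diagonal entry of $\widetilde V\widetilde V^*$ by
\begin{equation}\label{eq:diag}
\frac9{N\tau}\max_t\sum_\beta\|K_\beta e_t\|^2=\tO(N^2/\tau).
\end{equation}

Define a matrix $Y$ by letting $Yy$ list the unitary two-dimensional DFTs of
the arrays
\[
\chi_r(h)\chi_{r'}(h')\,(\widetilde Vy)(h,h'),\qquad r,r'\in\cW .
\]
Its rows are indexed by $i=(r,r',l,l')$, where $(l,l')$ is the frequency. It
has $\tO(N^2)$ rows and columns, and $Y$ and $Y^*$ cost $\tO(N^2)$. By
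Parseval's identity and Lemma~\ref{lem:win}(i) and (ii),
\begin{equation}\label{eq:Y}
\tfrac1{16}V^*V\preceq Y^*Y\preceq|\cW|^2(V^*V+4\Id).
\end{equation}
The entry of $Y$ in row $i$ and in a vertical column $u_kz^\top$ is
\begin{equation}\label{eq:entry}
\widehat{\chi_ru_k}(l)\;\widehat{\chi_{r'}z}(l'),
\end{equation}
and symmetrically for a horizontal column. By Lemma~\ref{lem:win}(iii), row
$i$ has nonzero entries in at most
\[
c_i:=n(m_r+m_{r'})
\]
blocks. For any matrix $X$ obtained from $Y$ by selecting and rescaling rows
and columns, put
\[
\cE(X)=\sum_ic_i\|\text{row }i\text{ of }X\|^2\ \ge\ \|X\|_F^2 .
\]
Parseval's identity, \eqref{eq:diag} and Lemma~\ref{lem:win}(iii) give
\begin{equation}\label{eq:energy}
\cE(Y)\le\tO(N^2/\tau)\sum_{r,r'}n(m_r+m_{r'})\|\chi_r\|^2\|\chi_{r'}\|^2
=\tO(N^4/\tau)=\tO(N^{3/2}\tau).
\end{equation}
In words, rows belonging to narrow windows meet many blocks, but they carry
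proportionally little weight.

\subsection{The sampled chain}

\begin{proof}[Proof of Theorem~\ref{thm:sampled}]
Let $\gamma\ge32$, to be chosen below, and put $\tau_j=\gamma^j\tau$ and
$\eta_j=(16/\gamma)^j$. Until $\gamma$ is chosen, all hidden factors are
independent of $j$ and $\gamma$.

\emph{The matrices.} Set $Y_0=Y$. Given $Y_{j-1}$, apply
Lemma~\ref{lem:sample} with $\mu=\tau_j$ to its columns, giving each the cost
$1$. Keep the columns with positive weight, scaled by the square roots of
their weights, and call the result $Y_j'$. Then do the same to the rows of
$Y_j'$, with the costs $c_i$, to obtain $Y_j$. In both applications, take for
$c'$ the contribution of the column or row to $\cE$.

Each sampling multiplies $\cE$ by at most four. Hence $\cE(Y_j')$ and
$\cE(Y_j)$ are at most $16^j\cE(Y)$. By Lemma~\ref{lem:sample} and
\eqref{eq:energy}, for $j\ge1$,
\begin{equation}\label{eq:size}
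\#\{\text{columns of }Y_j\}+\sum_{\text{rows }i\text{ of }Y_j}c_i
=\tO(N^{3/2}\eta_j).
\end{equation}
We stop at the first index $J\ge1$ for which $Y_J$ has no nonzero entry.

\emph{Their cost.} We claim that $Y_j$ and $Y_j^*$ cost
$\tO(N^2\eta_j^{2/3})$ for $j<J$. This is known for $j=0$. For $j\ge1$, call a
block \emph{large} if more than $\sqrt N\eta_j^{-1/3}$ of its columns survive
in $Y_j$. By \eqref{eq:size}, the other blocks together contain at most
\[
\sqrt N\eta_j^{-1/3}\sum_ic_i=\tO(N^2\eta_j^{2/3})
\]
nonzero entries. We store these and apply them directly.

Again by \eqref{eq:size}, there are $\tO(N\eta_j^{4/3})$ large blocks. For
each of them, apply $Z_\beta$ to the rescaled, zero-padded coefficients to
obtain a vector $z$. Then compute the DFT of $\chi_rz$ for all $r\in\cW$. This
costs $\tO(\nu_\beta N)$. By \eqref{eq:entry}, each surviving row that meets
the block now receives its contribution with one multiplication. The
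Cauchy--Schwarz inequality and \eqref{eq:nu} bound the total by
\[
\tO\Big(N\sqrt{N\eta_j^{4/3}\cdot N}\Big)+\cO\Big(\sum_ic_i\Big)
=\tO(N^2\eta_j^{2/3}).
\]
The adjoint takes the adjoint steps in reverse order. This proves the claim.
The same bound holds for $Y_{j+1}'$, which is a rescaled selection of columns
of $Y_j$.

\emph{The recursion.} We construct solvers for $\tau_j\Id+Y_j^*Y_j$, of cost
$W_j$, starting with the scalar $\tau_J^{-1}$. By the row sampling,
$\tau_j\Id+Y_j^*Y_j$ is $4$-equivalent to $\tau_j\Id+Y_j'^*Y_j'$.
Lemma~\ref{lem:wood} thus yields a solver for $\tau_j\Id+Y_j'Y_j'^*$. By the
column sampling, this matrix is $4\gamma$-equivalent to
$\tau_{j-1}\Id+Y_{j-1}Y_{j-1}^*$. A second use of Lemma~\ref{lem:wood} yields
a solver for $\tau_{j-1}\Id+Y_{j-1}^*Y_{j-1}$.

In both uses $\|X\|^2/\mu\le\cE(Y)/\tau=\tO(N^{3/2})$. Hence, for an absolute
constant $C_1\ge1$,
\[
W_{j-1}\le C_1\sqrt\gamma\,n^2\big(W_j+\tO(N^2\eta_{j-1}^{2/3})\big).
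\]
The cost $W_J$ is absorbed by the last term. Choose $\gamma=(16C_1n^2)^6$.
Then $C_1\sqrt\gamma\,n^2(16/\gamma)^{2/3}\le\frac12$, so unrolling the
recursion gives a convergent geometric series. Since $\gamma=\tO(1)$, we
obtain $W_0=\tO(N^2)$.

\emph{Conclusion.} By \eqref{eq:Y}, the matrix $\tau\Id+Y^*Y$ is
$\tO(1)$-equivalent to $\tau\Id+V^*V$, and $\|V\|\le2N$. One more use of
Lemma~\ref{lem:wood} gives a solver $B$ for $\tau\Id+VV^*$ of cost $\tO(N^2)$.
By \eqref{eq:V} it satisfies the stated inequalities.

Finally $G\preceq G+\tau\Id\preceq(5\tau/\sigma^2)G$. Lemma~\ref{lem:cheb}
therefore produces an $\eps$-inverse in $\cO(N^{5/8}\sigma^{-1}\log(1/\eps))$
steps, each of cost $\tO(N^2)$. Lemma~\ref{lem:exact} makes it exact at a
further factor $\cO(\log^2N)$.
\end{proof}

\section{Discussion}

With the same valid spectral bounds, the orthogonal projection onto the range
of the ADRT costs only a polylogarithmic factor more than the oblique
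projection of \cite[Thm.~5.2]{Rim26}. With no spectral hypothesis, the proved
exponent for the Moore--Penrose inverse drops from $3$ to $21/8$. Neither
preconditioner depends on $\sigma$. If a fixed linear map is not required,
either can be used in conjugate gradients, which then needs no estimate of
$\smin$. Theorem~\ref{thm:sampled} also solves the Tikhonov problem with
parameter $N^{5/4}$ in nearly linear time.

By Theorem~\ref{thm:nested}(i), the exponent $5/2$ would follow from the
averaged bound $\sum_k\|A_k\|=\tO(N^{3/2})$. Proposition~\ref{prop:res} rules
out only the pointwise bound, and the averaged one remains open. So does the
growth of $\smin$. We have not analysed rounding errors or tested an
implementation. The logarithmic factors in Theorem~\ref{thm:sampled} are
large, so the nested inverse is the more likely candidate for practical use.

\end{document}
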